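\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ts}{\widetilde{\sigma}}

\begin{document}

\title{A Short Proof of Exponential Convergence of Policy Iteration for Super-Parabolic Semilinear Stochastic Hamilton--Jacobi--Bellman Equations}
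\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Molla and Qiu proved that policy iteration for a semilinear stochastic Hamilton--Jacobi--Bellman equation converges in mean square at an exponential rate. We give a short, self-contained proof of their theorem. Like theirs, our statement concerns strong solutions in Sobolev spaces. We assume that the data are bounded and that the diffusion coefficients are uncontrolled, Lipschitz in space and super-parabolic. The errors of the successive iterates, multiplied by geometrically growing weights, solve one system of backward equations. A maximum principle bounds the solution of this system independently of the number of equations, and the rate follows. The resulting estimate holds almost surely and requires no regularity of the maximizing policies beyond measurability.
\end{abstract}

\section{Introduction}

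Fix $T>0$ and a complete probability space $(\Omega,\cF,\bP)$ with independent $m$-dimensional Wiener processes $W$ and $\widetilde W$. Write $(\cF^W_t)$ for the augmented filtration of $W$ and $\cP^W$ for its predictable $\sigma$-algebra. A controller chooses actions in a nonempty compact set $A\subset\bR^l$ to steer the $\bR^d$-valued state
\[
dX_s=b^{\alpha_s}(s,X_s)\,ds+\sigma(s,X_s)\,dW_s+\ts(s,X_s)\,d\widetilde W_s,\qquad X_t=x,
\]
and seeks to maximize
\[
\bE\Big[\int_t^T f^{\alpha_s}(s,X_s)\,ds+G(X_T)\,\Big|\,\cF_t^W\Big].
\]
All coefficients may depend on the history of $W$. Put $\Lambda=\frac12(\sigma\sigma^\top+\ts\ts^\top)$ and
\begin{gather*}
\cM(u,\zeta)=\sum_{i,j=1}^d\Lambda_{ij}D_iD_ju+\sum_{i=1}^d\sum_{k=1}^m\sigma_{ik}D_i\zeta_k,\\
H^a(p)=b^a\cdot p+f^a,\qquad H(p)=\sup_{a\in A}H^a(p),
\end{gather*}
where $D_i=\partial/\partial x_i$ and the arguments $(\omega,t,x)$ are omitted. Dynamic programming leads to Peng's stochastic Hamilton--Jacobi--Bellman (SHJB) equation \cite{Peng},
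\begin{equation}\label{eq:SHJB}
-dv=\big[\cM(v,\psi)+H(Dv)\big]\,dt-\psi\,dW_t,\qquad v(T)=G.
\end{equation}
It is a backward stochastic partial differential equation (BSPDE) for the pair of random fields $(v,\psi)$.

\subsection{Main Results}

By a \emph{policy} we mean a $\cP^W\otimes\cB(\bR^d)$-measurable map with values in $A$. Molla and Qiu \cite{MQ} approximate \eqref{eq:SHJB} by the following version of Howard's method.

\begin{alg}\label{alg:PI}
Start from a constant policy $a^0$, and let $v^0$ be given by \eqref{eq:eval} with $n=0$. For $n=1,2,\dots$, perform two steps.
\begin{enumerate}
\item \emph{Improvement.} Choose a policy $a^n$ such that
\begin{equation}\label{eq:greedy}
H^{a^n}(Dv^{n-1})=H(Dv^{n-1})\qquad\text{for a.e. }(\omega,t,x).
\end{equation}
\item \emph{Evaluation.} Solve the linear BSPDE
\begin{equation}\label{eq:eval}
-dv^n=\big[\cM(v^n,\psi^n)+H^{a^n}(Dv^n)\big]\,dt-\psi^n\,dW_t,\qquad v^n(T)=G.
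\end{equation}
\end{enumerate}
\end{alg}

Our hypotheses are stated in Section~\ref{sec:prelim}. Apart from measurability and continuity in the action, they say that $|b|,|f|,|G|\le K$, that $\sigma$ and $\ts$ are bounded and Lipschitz in $x$, and that $\ts\ts^\top\ge\gamma I$ with $\gamma>0$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:diff} are satisfied, and let $(v,\psi)$ be a strong solution of \eqref{eq:SHJB}. For each $n\ge1$, let $a^n$ be a policy and $(v^n,\psi^n)$ a strong solution of \eqref{eq:eval}. Suppose that \eqref{eq:greedy} holds for $n\ge2$. Then, for all $\rho\ge1$, $n\ge1$ and $t\in[0,T]$,
\begin{equation}\label{eq:pathwise}
|v^n(t,x)-v(t,x)|\le 3K(1+T)\,e^{9K^2T\rho^2/\gamma}\,\rho^{1-n}\qquad\text{for a.e. }(\omega,x).
\end{equation}
In particular, for every $t\in[0,T]$, almost every $x\in\bR^d$ and all $n\ge1$,
\begin{equation}\label{eq:meansquare}
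\bE\big[|v^n(t,x)-v(t,x)|^2\big]\le Cq^n,\qquad q=\tfrac14,\quad C=36K^2(1+T)^2e^{72K^2T/\gamma}.
\end{equation}
\end{thm}

The main theorem of \cite{MQ} (Theorem~1.1 there) asserts the inequality in \eqref{eq:meansquare} for almost all $(t,x)$, with some $q\in(0,1/2)$ and some $C$. Both constants are allowed to depend on $K,\gamma,T$ and a Lipschitz parameter $\theta$. Our notion of solution is the same, and our assumptions follow from those of \cite{MQ} (Remark~\ref{rmk:compare}). Thus Theorem~\ref{thm:main} contains that result. In both statements the strong solutions are taken as given; for solvability of such equations see \cite{DQT}.

The proof occupies Section~\ref{sec:analysis}. Under the same hypotheses, Proposition~\ref{prop:mono} recovers the monotonicity of the iterates.

\subsection{Literature, contributions, and organization of the paper}

Policy iteration goes back to Howard \cite{Howard}. For Markovian diffusions with controlled drift, Kerimkulov, \v Si\v ska and Szpruch \cite{KSS} obtained an exponential rate using backward stochastic differential equations (BSDEs). Tang, Tran and Zhang \cite{TTZ} used energy estimates to get such a rate in local $L^2$ norms for a semi-discrete scheme. Super-exponential rates for entropy-regularized problems were proved by Ma, Wang and Zhang \cite{MWZ}. Possama\"i and Tangpi \cite{PT} studied a different iteration for path-dependent problems.

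The only earlier proof we know for equation \eqref{eq:SHJB} is that of \cite{MQ}, which follows the BSDE approach. It evaluates $v$ and $v^n$ along the optimally controlled state, using the It\^o--Kunita--Wentzell formula for Sobolev fields from \cite{YT}. After a Girsanov transformation, it iterates a weighted estimate for the resulting BSDEs. This requires the optimal feedback to be admissible and the maximizer of the Hamiltonian to be Lipschitz. It also requires bounds on $Dv$ and $Dv^0$, which come from the control problem through a verification theorem and the arguments of \cite{Qiu}.

Closest to our method is the work of Guo, Tran and Zhang \cite{GTZ} on finite-difference schemes with deterministic coefficients. Their Lemma~2.5 bounds the source term of the $n$-th error by the gradients of the $n$-th and $(n-1)$-st errors, with no regularity of the policies. We use this observation in Lemma~\ref{lem:system}. They deduce a uniform exponential rate by comparing each squared error with solutions of auxiliary linear equations, which contract from step to step. Gomes, Guo, Kim, Tran and Zhang \cite[Theorem~3.1]{GGKTZ} argue in the same way for classical solutions of deterministic viscous Hamilton--Jacobi equations.

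Our contribution is to treat all the iterates at once, and directly at the level of the BSPDE. The vector
\[
u=\big(\rho^{-1}v,\ v-v^1,\ \rho(v-v^2),\ \dots,\ \rho^{n-1}(v-v^n)\big)
\]
solves a system whose source term has length at most $3K\rho|Du|+3K$, whatever the value of $n$. Exponential convergence amounts to a bound on $|u|$ that does not depend on $n$, and one application of a maximum principle provides it. There is no recursion to iterate and no auxiliary equation to solve. Including $v$ as the first coordinate removes the need for a gradient bound.

We prove the maximum principle from the finite-dimensional It\^o formula at a fixed point $x$, an integration by parts and Gronwall's lemma. The state process never appears, so we need no It\^o--Kunita--Wentzell formula, change of measure, BSDE theory or verification theorem. The technique is Stampacchia's truncation \cite{Stampacchia}; truncations were applied to scalar BSPDEs by Qiu and Tang \cite{QT}. For deterministic systems with first-order coupling, maximum principles for the length of the solution are classical; see \cite{Zhou} and the work of Hile and Protter discussed there. None of the cited results is used in our proofs.

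Section~\ref{sec:prelim} contains the assumptions and the truncation function. Section~\ref{sec:analysis} derives the system for $u$, proves the maximum principle and deduces Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Vectors and matrices carry the Euclidean norm. In particular, $|Du|^2=\sum_i|D_iu|^2$ for an $\bR^N$-valued function $u$. We write $L^2$, $H^{1,2}$ and $H^{2,2}$ for the usual Lebesgue and Sobolev spaces on $\bR^d$, with any finite-dimensional target. If $V$ is one of them, $\cL^2(V)$ consists of the $\cP^W$-measurable $V$-valued processes with $\bE\int_0^T\|u(t)\|_V^2\,dt<\infty$. The space $\cS^2(V)$ consists of the continuous ones with $\bE\sup_t\|u(t)\|_V^2<\infty$. Random fields are taken in $\cP^W\otimes\cB(\bR^d)$-measurable versions, and inequalities between them hold almost everywhere. The indices $i,j$ run from $1$ to $d$, and $k$ runs from $1$ to $m$.

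\subsection{Assumptions and Auxiliary Results}

\begin{ass}\label{ass:data}
The fields $b$ and $f$ are $\cP^W\otimes\cB(\bR^d)\otimes\cB(A)$-measurable and continuous in $a$, and $G$ is $\cF_T^W\otimes\cB(\bR^d)$-measurable. For some $K>0$, almost surely, $|b^a(t,x)|$, $|f^a(t,x)|$ and $|G(x)|$ are at most $K$ for all $(t,x,a)$.
\end{ass}

\begin{ass}\label{ass:diff}
The $\bR^{d\times m}$-valued fields $\sigma$ and $\ts$ are $\cP^W\otimes\cB(\bR^d)$-measurable. They are bounded and Lipschitz in $x$, uniformly over almost all $(\omega,t)$. Moreover, $\ts\ts^\top\ge\gamma I$ for some $\gamma>0$.
\end{ass}

\begin{rmk}\label{rmk:compare}
These conditions follow from Assumptions~2.1--2.3 of \cite{MQ}, with the same $K$ and $\gamma$. Assumptions~2.4 and~2.5 of \cite{MQ}, on the Lipschitz maximizer and the admissible optimal feedback, are not needed.
\end{rmk}

We use the notion of solution in \cite[Definition~2.1]{MQ}, allowing vector values.

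\begin{defn}\label{def:sol}
Let $g$ be an $\bR^N$-valued random field such that $|g|$ is bounded by a constant plus an element of $\cL^2(L^2)$. Let
\[
(u,\zeta)\in\big(\cL^2(H^{2,2})\cap\cS^2(H^{1,2})\big)\times\cL^2(H^{1,2}),
\]
where $u$ and the components $\zeta_1,\dots,\zeta_m$ of $\zeta$ take values in $\bR^N$. We call $(u,\zeta)$ a \emph{strong solution with source $g$} if, for a.e.\ $(\omega,x)$ and all $t\in[0,T]$,
\begin{equation}\label{eq:system}
u(t,x)=u(T,x)+\int_t^T\big[\cM(u,\zeta)+g\big](\tau,x)\,d\tau-\sum_k\int_t^T\zeta_k(\tau,x)\,dW^k_\tau .
\end{equation}
Strong solutions of \eqref{eq:SHJB} and \eqref{eq:eval} are those with $N=1$, terminal value $G$, and sources $H(Dv)$ and $H^{a^n}(Dv^n)$, respectively.
\end{defn}

For the truncation we need a $C^2$ substitute for the square of the positive part. Set
\[
\varphi(s)=\frac{s^3}{1+s}\quad(s>0),\qquad \varphi(s)=0\quad(s\le0).
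\]
On $(0,\infty)$ the function $\varphi''(s)=2-2(1+s)^{-3}$ increases from $0$ to $2$, and $s\varphi'(s)/\varphi(s)=3-s/(1+s)$. Hence $\varphi\in C^2(\bR)$, and for $s>0$,
\begin{equation}\label{eq:phi}
0<\varphi'(s)\le s\varphi''(s),\qquad s\varphi'(s)\le3\varphi(s).
\end{equation}
Given a function $\Phi\in C^{1,2}([0,T]\times\bR^N)$ of the variables $(t,y)$, we denote its Hessian form by
\[
Q(z)=z\cdot\Phi_{yy}(t,y)z,\qquad z\in\bR^N.
\]

\begin{lem}\label{lem:test}
Let $r\in C^1([0,T])$ be positive, and let $\Phi(t,y)=\varphi(|y|-r(t))$. Then $\Phi\in C^{1,2}$ and, for some constant $c$,
\begin{gather}
0\le\Phi\le|y|^2,\qquad |\Phi_t|+|\Phi_y|\le c\min\{|y|,|y|^2\},\qquad 0\le Q(z)\le2|z|^2,\label{eq:growth}\\
(\Phi_y\cdot z)^2\le3\,\Phi\,Q(z).\label{eq:CS}
\end{gather}
Where $|y|>r(t)$, we also have
\begin{equation}\label{eq:coercive}
Q(z)\ge\frac{\varphi'(|y|-r(t))}{|y|}\,|z|^2 .
\end{equation}
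\end{lem}

\begin{proof}
Since $\Phi$ vanishes near $y=0$, it is of class $C^{1,2}$. It vanishes with its derivatives where $|y|\le r(t)$. Elsewhere, put $s=|y|-r(t)\in(0,|y|)$ and $\nu=y/|y|$. Then
\[
\Phi_t=-r'\varphi'(s),\qquad\Phi_y=\varphi'(s)\nu,\qquad
Q(z)=\varphi''(s)(\nu\cdot z)^2+\frac{\varphi'(s)}{|y|}\big(|z|^2-(\nu\cdot z)^2\big).
\]
By \eqref{eq:phi}, we have $\varphi'(s)/|y|\le\varphi''(s)\le2$ and $\varphi'(s)\le3\min\{s,s^2\}$. Together with $\varphi(s)\le s^2$, this gives \eqref{eq:growth} and \eqref{eq:coercive}. Also $(\varphi')^2\le s\varphi'\varphi''\le3\varphi\varphi''$, which gives \eqref{eq:CS}.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{The System of Weighted Errors}

\begin{lem}\label{lem:system}
Under the hypotheses of Theorem~\ref{thm:main}, fix $n\ge1$ and $\rho\ge1$. Define $u=(u^0,\dots,u^n)$ by
\[
u^0=\rho^{-1}v,\qquad u^\ell=\rho^{\ell-1}(v-v^\ell),\quad 1\le\ell\le n,
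\]
and form $\zeta$ from $\psi,\psi^1,\dots,\psi^n$ in the same way. Then $|u(T)|\le K$, and $(u,\zeta)$ is a strong solution with a source $g$ satisfying
\[
|g|\le3K\rho\,|Du|+3K .
\]
\end{lem}

\begin{proof}
The terminal value is $(\rho^{-1}G,0,\dots,0)$. Since $\cM$ is linear, \eqref{eq:system} holds with $g^0=\rho^{-1}H(Dv)$ and, for $\ell\ge1$,
\[
g^\ell=\rho^{\ell-1}\big(H(Dv)-H^{a^\ell}(Dv^\ell)\big)
=b^{a^\ell}\cdot Du^\ell+\rho^{\ell-1}\big(H-H^{a^\ell}\big)(Dv).
\]
Each $H^a$ is $K$-Lipschitz in $p$ and has modulus at most $K$ at $p=0$. The same is therefore true of $H$. Thus $H-H^{a^\ell}$ is $2K$-Lipschitz. For $\ell=1$ we use that its modulus at $p=0$ is at most $2K$. For $\ell\ge2$ we use that it vanishes at $p=Dv^{\ell-1}$, by \eqref{eq:greedy}. This yields
\begin{align*}
|g^0|&\le K|Du^0|+K,\\
|g^1|&\le K|Du^1|+2K\rho|Du^0|+2K,\\
|g^\ell|&\le K|Du^\ell|+2K\rho|Du^{\ell-1}|,\qquad 2\le\ell\le n.
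\end{align*}
The triangle inequality in $\bR^{n+1}$ gives $|g|\le(K+2K\rho)|Du|+3K\le 3K\rho|Du|+3K$.
\end{proof}

\subsection{A Maximum Principle}

We first record what It\^o's formula gives after integration in $x$. In the integrals below, $\Phi$, its derivatives and $Q$ are evaluated at $(\tau,u(\tau,x))$.

\begin{lem}\label{lem:energy}
Under Assumption~\ref{ass:diff}, let $(u,\zeta)$ be a strong solution with source $g$. Let $\Phi\in C^{1,2}$ satisfy \eqref{eq:growth}, \eqref{eq:CS} and $\Phi(T,u(T))=0$. Then there is a constant $C_0$ such that, for all $t\in[0,T]$,
\begin{equation}\label{eq:energy}
\bE\int_{\bR^d}\Phi(t,u(t,x))\,dx\le
\bE\int_t^T\!\!\int_{\bR^d}\Big[C_0\Phi-\Phi_t+\Phi_y\cdot g-\frac\gamma4\sum_iQ(D_iu)\Big]dx\,d\tau .
\end{equation}
\end{lem}

\begin{proof}
For a.e.\ fixed $x$, equation \eqref{eq:system} says that $u(\cdot,x)$ is an It\^o process in $\bR^N$ with square-integrable drift, diffusion coefficient and terminal value. In particular, $\bE\sup_t|u(t,x)|^2<\infty$. Apply It\^o's formula to $\Phi(t,u(t,x))$. By \eqref{eq:growth}, this process and its finite-variation part are dominated by an integrable random variable. Its local martingale part is therefore a martingale, and
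\begin{equation}\label{eq:ito}
\bE\,\Phi(t,u(t,x))=\bE\int_t^T\Big[-\Phi_t+\Phi_y\cdot g+\Phi_y\cdot\cM(u,\zeta)-\frac12\sum_kQ(\zeta_k)\Big]d\tau .
\end{equation}
Again by \eqref{eq:growth}, each term on the right is integrable in $(\omega,\tau,x)$. Here the bound $c|y|^2$ handles $\Phi_t$ and the constant in the bound on $|g|$. So we may integrate \eqref{eq:ito} over $x$.

For a.e.\ $(\omega,\tau)$, the chain rule gives $\Phi_y(\tau,u)\in H^{1,2}$ with derivatives $\Phi_{yy}D_iu$. Also, $\Lambda$ and $\sigma$ are bounded and Lipschitz in $x$. Integration by parts gives
\[
\int_{\bR^d}\Big[\Phi_y\cdot\cM(u,\zeta)-\frac12\sum_kQ(\zeta_k)\Big]dx=-\int_{\bR^d}(S+R)\,dx,
\]
where
\begin{align*}
S&=\sum_{i,j}\Lambda_{ij}\,D_iu\cdot\Phi_{yy}D_ju+\sum_{i,k}\sigma_{ik}\,D_iu\cdot\Phi_{yy}\zeta_k+\frac12\sum_kQ(\zeta_k),\\
R&=\sum_{i,j}(D_j\Lambda_{ij})\,\Phi_y\cdot D_iu+\sum_{i,k}(D_i\sigma_{ik})\,\Phi_y\cdot\zeta_k .
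\end{align*}
Put $Z_k=\zeta_k+\sum_i\sigma_{ik}D_iu$ and complete the square. Since the matrix $(D_iu\cdot\Phi_{yy}D_ju)_{ij}$ is positive semidefinite,
\[
S=\frac12\sum_kQ(Z_k)+\frac12\sum_{i,j}(\ts\ts^\top)_{ij}\,D_iu\cdot\Phi_{yy}D_ju
\ \ge\ \frac12\sum_kQ(Z_k)+\frac\gamma2\sum_iQ(D_iu).
\]
The term $R$ is a linear combination of the numbers $\Phi_y\cdot Z_k$ and $\Phi_y\cdot D_iu$, with bounded coefficients. By \eqref{eq:CS} and Young's inequality, there is a constant $C_0$ with
\[
|R|\le\frac12\sum_kQ(Z_k)+\frac\gamma4\sum_iQ(D_iu)+C_0\Phi .
\]
Hence $-(S+R)\le C_0\Phi-\frac\gamma4\sum_iQ(D_iu)$, and \eqref{eq:energy} follows.
\end{proof}

The constant $C_0$ depends on $d$, $m$ and the diffusion coefficients. It does not enter the next bound, because it multiplies a quantity that turns out to be zero.

\begin{prop}[Maximum principle]\label{prop:max}
Under Assumption~\ref{ass:diff}, let $(u,\zeta)$ be an $\bR^N$-valued strong solution with source $g$. Suppose that, for constants $L,\kappa>0$,
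\[
|g|\le L|Du|+\kappa,\qquad |u(T)|\le\kappa .
\]
Then, for every $t\in[0,T]$, we have $|u(t,x)|\le\kappa(1+T)e^{L^2T/\gamma}$ for a.e.\ $(\omega,x)$.
\end{prop}

\begin{proof}
Set $\lambda=L^2/\gamma$ and $r(t)=\kappa(1+T-t)e^{\lambda(T-t)}$, so that $r(T)=\kappa$ and $r'+\kappa\le-\lambda r$. Take $\Phi$ as in Lemma~\ref{lem:test}. Then $\Phi(T,u(T))=0$, and Lemma~\ref{lem:energy} applies.

The integrand on the right of \eqref{eq:energy} vanishes where $|u|\le r$. Elsewhere, write $s=|u|-r$. Using \eqref{eq:coercive}, Young's inequality and \eqref{eq:phi} in turn, we find
\begin{align*}
-\Phi_t+\Phi_y\cdot g-\frac\gamma4\sum_iQ(D_iu)
&\le\varphi'(s)\Big(r'+\kappa+L|Du|-\frac{\gamma|Du|^2}{4|u|}\Big)\\
&\le\varphi'(s)\big(-\lambda r+\lambda|u|\big)=\lambda s\varphi'(s)\le3\lambda\Phi .
\end{align*}
The function $M(t)=\bE\int_{\bR^d}\Phi(t,u(t,x))\,dx$ is nonnegative, and it is bounded by \eqref{eq:growth}. We have shown that
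\[
M(t)\le(C_0+3\lambda)\int_t^TM(\tau)\,d\tau .
\]
By Gronwall's lemma, $M\equiv0$. Thus, for every $t$, we have $|u(t,x)|\le r(t)\le r(0)$ for a.e.\ $(\omega,x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Monotone Improvement}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:max} to the vector $u$ of Lemma~\ref{lem:system}, with $L=3K\rho$ and $\kappa=3K$. For every $t$ and a.e.\ $(\omega,x)$,
\[
\rho^{n-1}|v(t,x)-v^n(t,x)|\le|u(t,x)|\le3K(1+T)e^{9K^2T\rho^2/\gamma}.
\]
This is \eqref{eq:pathwise}. Now take $\rho=2$. By Fubini's theorem, for every $t$ and a.e.\ $x$, the bound holds almost surely for all $n$. Squaring and taking expectations gives \eqref{eq:meansquare}.
\end{proof}

\begin{rmk}
Let $\beta=18K^2T/\gamma$. For $n\ge\beta$, apply \eqref{eq:pathwise} to $v^{n+1}$ with $\rho^2=n/\beta$. Under the hypotheses of Theorem~\ref{thm:main}, this gives, for every $t$ and a.e.\ $(\omega,x)$,
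\[
|v^{n+1}(t,x)-v(t,x)|\le3K(1+T)\Big(\frac{e\beta}{n}\Big)^{n/2}.
\]
\end{rmk}

The proof did not use the monotonicity of the iterates, established in \cite[Proposition~3.7]{MQ}. That property also follows from Lemma~\ref{lem:energy}.

\begin{prop}\label{prop:mono}
Under the hypotheses of Theorem~\ref{thm:main}, for all $n\ge1$ and $t\in[0,T]$,
\[
v^n(t,x)\le v^{n+1}(t,x)\qquad\text{for a.e. }(\omega,x).
\]
\end{prop}

\begin{proof}
The scalar field $u=v^n-v^{n+1}$ vanishes at time $T$. By \eqref{eq:greedy}, its source satisfies
\[
g=H^{a^n}(Dv^n)-H^{a^{n+1}}(Dv^{n+1})\le H^{a^{n+1}}(Dv^n)-H^{a^{n+1}}(Dv^{n+1})\le K|Du| .
\]
Take $\Phi(t,y)=\varphi(y)$, which satisfies \eqref{eq:growth} and \eqref{eq:CS} by \eqref{eq:phi}. Since $\Phi_y\ge0$, inequality \eqref{eq:CS} and Young's inequality give
\[
\Phi_y\,g\le K\Big(3\Phi\sum_iQ(D_iu)\Big)^{1/2}\le\frac\gamma4\sum_iQ(D_iu)+\frac{3K^2}{\gamma}\Phi .
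\]
Lemma~\ref{lem:energy} and Gronwall's lemma now yield $\bE\int_{\bR^d}\varphi(u(t,x))\,dx=0$. Hence $u(t)\le0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For strong solutions of super-parabolic semilinear SHJB equations with bounded data and Lipschitz diffusion coefficients, exponential convergence of policy iteration follows from a maximum principle for the vector of weighted errors. The final constants involve only $K$, $\gamma$ and $T$.

The argument needs all the errors to share the operator $\cM$, and it needs $\gamma>0$ to absorb the coupling between them. It therefore does not cover controlled or degenerate diffusion coefficients.

\end{document}
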